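\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of convergence for the random batch version of
Stein variational gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Li, Li, Liu, Liu and
Lu for RBM-SVGD, the random batch version of Stein variational gradient
descent. The theorem bounds the mean square error of each particle, on a
fixed time interval, by a multiple of the time step, uniformly in the
number of particles and the batch size. The proof consists of one integral
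identity, two one-line estimates and Gr\"onwall's inequality. It uses no
filtration, no estimate of increments within a time step and no formula
for the batch variance. The constant is explicit.
\end{abstract}

\section{Introduction}

Many computations in Bayesian statistics call for points that represent a
density $\pi\propto\exp(-V)$. Stein variational gradient descent (SVGD),
due to Liu and Wang \cite{LW}, produces such points by moving $N$ particles
according to
\begin{gather}\label{eq:svgd}
\dot X_i=\frac1N\sum_{j=1}^N F(X_i,X_j),\qquad
F(x,y)=\nabla_y\mathcal K(x,y)-\mathcal K(x,y)\nabla V(y),
\end{gather}
for a symmetric positive definite kernel $\mathcal K$. One evaluation of
all the velocities costs $O(N^2)$. Li, Li, Liu, Liu and Lu \cite{LLLLL}
lowered this to $O(pN)$ with the Random Batch Method (RBM) of Jin, Li and
Liu \cite{JLL1}: particles interact only within random batches of size $p$,
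which are redrawn after each time step $\eta$. Their main result
\cite[Theorem 1]{LLLLL} says that on the torus, up to time $T$, the mean
square error of each particle is $O(\eta)$, uniformly in $N$ and $p$.

The proof in \cite{LLLLL}, like those in \cite{JLL1,JLL2}, differentiates
the mean square error. This produces the inner product of the error with
the batch noise, and these two are correlated. The errors of a particle's
batch mates also appear, and they are correlated with the choice of the
batch. Both correlations are treated by going back to the last grid time,
conditioning, and estimating the resulting remainders. An $O(\eta)$ bound
for general additive vector fields is given in \cite[Theorem 3.1]{AH}. Its
constant depends on the smallest inclusion probability, here $(p-1)/(N-1)$,
so as stated it does not give uniformity in $N$.

In this work we show that neither correlation has to be estimated. If the
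error equation is integrated before it is squared, the error never
multiplies the noise, and the integrated noise is a sum of independent
centered terms. The error of a batch mate is handled by swapping two
labels, which gives an exact identity at every time.

The ingredients have precedents. Integrating the fluctuation along the
unperturbed solution and then applying Gr\"onwall's inequality is the
classical argument of stochastic averaging \cite{Kh}, \cite[Chapter 7]{FW},
and it is also used for randomized Euler schemes \cite{KW}. Our splitting
of the velocity error is essentially that of \cite{JLL1,LLLLL}. Hu, Yang,
Chen and Zhang use it in integrated form in \cite[Section 2.1]{HYCZ1},
where RBM with mollified Coulomb forces is compared with independent mean
field particles by concentration over the labels. The same authors use a
counting identity \cite[(2.14)--(2.16)]{HYCZ2} which is the averaged form
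of our label swap. That paper concerns batching in the diffusion
coefficient and still returns to the grid times. Our contribution is the
observation that these two devices together prove the theorem of
\cite{LLLLL} with no remainder terms. We know of no simpler proof of a
bound that is uniform in $N$.

\section{Mathematical background of SVGD}\label{sec:background}

The force $F$ comes from a variational problem. When velocity fields are
measured in the reproducing kernel Hilbert space of $\mathcal K$, the
direction of steepest descent for the relative entropy of $\rho$ with
respect to $\pi$ is $x\mapsto\int F(x,y)\,\rho(dy)$ \cite{LW}. Inserting the
empirical measure for $\rho$ gives \eqref{eq:svgd}. The proof will not use
this structure.

As in \cite{LLLLL}, we work on $\bbT^d=\bbR^d/\mathbb Z^d$ with smooth $V$
and $\mathcal K$. Then $F$ is a smooth periodic function on
$\bbR^d\times\bbR^d$, so there are constants $M$ and $L$ with
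\begin{gather}\label{eq:F}
|F(x,y)|\le M,\qquad
|F(x,y)-F(x',y')|^2\le L^2\big(|x-x'|^2+|y-y'|^2\big).
\end{gather}
Nothing else about $F$ is needed. We represent the initial points in
$[0,1)^d$ and solve all equations in $\bbR^d$. Projection to the torus does
not increase distances, so upper bounds for the error in $\bbR^d$ also hold
on $\bbT^d$.

\section{The new convergence proof for RBM-SVGD}

\subsection{The algorithm}

Let $p\ge2$ divide $N$, and put $t_m=m\eta$. For each step $[t_{m-1},t_m)$,
the labels $1,\dots,N$ are divided uniformly at random into batches of size
$p$. The divisions are independent of each other and of the initial data.
Let $\mathcal C_i(t)$ be the batch containing $i$ at time $t$. The time
continuous RBM-SVGD \cite[Algorithm 1]{LLLLL} is
\begin{gather}\label{eq:rbm}
\frac{d}{dt}\tilde X_i
=\frac1N F(\tilde X_i,\tilde X_i)
+\frac{N-1}{N(p-1)}\sum_{j\in\mathcal C_i(t),\,j\ne i}F(\tilde X_i,\tilde X_j)
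=\sum_{j=1}^N a_{ij}(t)F(\tilde X_i,\tilde X_j),
\end{gather}
where we have introduced the weights
\[
a_{ii}(t)=\frac1N,\qquad
a_{ij}(t)=\frac{N-1}{N(p-1)}\,1_{\{j\in\mathcal C_i(t)\}}\quad(j\ne i).
\]
By \eqref{eq:F}, both \eqref{eq:svgd} and \eqref{eq:rbm} have unique global
solutions for all initial data and all sequences of divisions.

\subsection{Theoretic results}

The consistency of the method is a property of the weights.

\begin{lemma}\label{lem:weights}
At every time, $a_{ij}=a_{ji}\ge0$, $\sum_j a_{ij}=1$ and $\E a_{ij}=1/N$.
\end{lemma}

\begin{proof}
The first two claims follow from the definition, since $i$ has $p-1$ batch
mates. The $N-1$ weights $a_{ij}$ with $j\neq i$ have a common law and sum
to $(N-1)/N$, so each has mean $1/N$.
\end{proof}

The Wasserstein-$2$ distance $W_2(\mu,\nu)$ on $\bbT^d$ is the infimum of
$(\E\operatorname{dist}(\xi,\zeta)^2)^{1/2}$ over all pairs with
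$\xi\sim\mu$ and $\zeta\sim\nu$. Write $\mu_N^{(1)}(t)$ and
$\tilde\mu_N^{(1)}(t)$ for the laws on $\bbT^d$ of $X_1(t)$ and
$\tilde X_1(t)$. The following is \cite[Theorem 1]{LLLLL} with an explicit
constant.

\begin{theorem}\label{thm:conv}
Let $V$ and $\mathcal K$ be smooth on the torus, and let \eqref{eq:svgd}
and \eqref{eq:rbm} start from the same independent, identically distributed
points $X_1^0,\dots,X_N^0$. For $T>0$ put $C(T)=M\sqrt T\,e^{\sqrt2LT}$,
which does not depend on $N$, $p$ or $\eta$. Then for every $\eta>0$, every
$i$ and every $t\in[0,T]$,
\[
\E|X_i(t)-\tilde X_i(t)|^2\le C(T)^2\,\eta,\qquad
W_2\big(\mu_N^{(1)}(t),\tilde\mu_N^{(1)}(t)\big)\le C(T)\sqrt\eta .
\]
\end{theorem}

\begin{proof}
Put $Y_j=\tilde X_j-X_j$, fix $i$, and let $u(t)=(\E|Y_i(t)|^2)^{1/2}$,
which is at most $2Mt$. Subtracting \eqref{eq:svgd} from \eqref{eq:rbm} and
integrating gives
\begin{gather}\label{eq:identity}
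Y_i(t)=\int_0^t\underbrace{\sum_j a_{ij}
\big[F(\tilde X_i,\tilde X_j)-F(X_i,X_j)\big]}_{D_i(s)}ds
+\int_0^t\underbrace{\sum_j\Big(a_{ij}-\frac1N\Big)F(X_i,X_j)}_{\chi_i(s)}ds .
\end{gather}

\emph{The first term.} Swap the labels $i$ and $j$ in the initial data and
in all the divisions. This preserves their joint law and leaves $a_{ij}$
unchanged. By uniqueness of solutions, it exchanges $Y_i$ and $Y_j$. Hence
$\E(a_{ij}|Y_j|^2)=\E(a_{ij}|Y_i|^2)$ at every time. Since
$\sum_ja_{ij}=1$, Jensen's inequality and \eqref{eq:F} give
\begin{gather}\label{eq:stability}
\E|D_i|^2\le L^2\,\E\sum_j a_{ij}\big(|Y_i|^2+|Y_j|^2\big)=2L^2u^2 .
\end{gather}

\emph{The second term.} Fix the initial data. Then $X$ is deterministic,
and $\chi_i(s)$ depends only on the division in use at time $s$. By
Lemma~\ref{lem:weights}, $\chi_i$ is the vector $\sum_ja_{ij}F(X_i,X_j)$,
of length at most $M$, minus its mean. So $\E\chi_i=0$ and
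$\E|\chi_i|^2\le M^2$. The integrals of $\chi_i$ over the sets
$S_m=[t_{m-1},t_m)\cap[0,t]$ are therefore independent and centered, and
the Cauchy--Schwarz inequality gives
\begin{gather}\label{eq:noise}
\E\Big|\int_0^t\chi_i\,ds\Big|^2
=\sum_m\E\Big|\int_{S_m}\chi_i\,ds\Big|^2
\le\eta\int_0^t\E|\chi_i|^2\,ds\le M^2t\eta .
\end{gather}
This remains true after averaging over the initial data.

Taking $L^2(\mathbb P)$ norms in \eqref{eq:identity} and using Minkowski's
inequality, we obtain
\[
u(t)\le\sqrt2L\int_0^tu(s)\,ds+M\sqrt{T\eta},\qquad 0\le t\le T.
\]
Gr\"onwall's inequality yields $u(t)\le C(T)\sqrt\eta$. The bound for $W_2$
follows because $(X_1(t),\tilde X_1(t))$ is a coupling of the two marginals.
\end{proof}

For comparison with \cite{LLLLL}, line \eqref{eq:stability} replaces the
estimate of the term called $I_1$ there, together with its conditional
increment bounds and the comparison of the errors at $t$ and $t_{m-1}$.
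Line \eqref{eq:noise} replaces the estimate of $I_2$, together with the
further splitting into $J_1+J_2$ and the second use of the error equation.
The remarks below are by-products, and the proof does not depend on them.

\begin{remark}[Batch size]\label{rem:p}
The bound $\E|\chi_i|^2\le M^2$ can be sharpened to
\begin{gather}\label{eq:variance}
\E|\chi_i|^2\le\Big(\frac1{p-1}-\frac1{N-1}\Big)M^2,
\end{gather}
as shown in Appendix~\ref{app:variance}. With this in \eqref{eq:noise}, the
same proof gives
\[
\sup_{t\le T}\E|X_i(t)-\tilde X_i(t)|^2
\le C(T)^2\Big(\frac1{p-1}-\frac1{N-1}\Big)\eta ,
\]
which vanishes for $p=N$. The mean square bounds of \cite{JLL1,JLL2}, which
also allow Brownian forcing and unbounded external fields, are of order
$\eta/(p-1)+\eta^2$. No $\eta^2$ term arises here.
\end{remark}

\begin{remark}[Initial data]
The independence and common law of the initial points were used only in the
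label swap, for which exchangeability suffices. For arbitrary initial data,
put $u^2=\frac1N\sum_i\E|Y_i|^2$. By Lemma~\ref{lem:weights},
$\sum_{i,j}a_{ij}(|Y_i|^2+|Y_j|^2)=2\sum_i|Y_i|^2$ for every division. Thus
\eqref{eq:stability} and \eqref{eq:noise} hold after averaging over $i$,
and again $u(t)\le C(T)\sqrt\eta$.
\end{remark}

\section{Conclusion}

The convergence of RBM-SVGD follows from two facts. A batch mate has the
same mean square error as the particle itself, and the batch noise along
the exact trajectory is independent from step to step once the initial data
are fixed. The argument applies to any bounded Lipschitz force $F$. It
takes no advantage of dissipation, so the constant grows with $T$, and it
does not address the uniform in time bound suggested in \cite{LLLLL}.

\appendix

\section{Proof of the bound in Remark~\ref{rem:p}}\label{app:variance}

This is the usual variance computation for sampling without replacement;
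compare \cite[Lemma 3.1]{JLL1}. If $N=2$, then $p=N$ and $\chi_i=0$, so let
$N\ge3$. Fix the initial data and the time, and for $j\ne i$ put
\[
v_j=F(X_i,X_j)-\frac1{N-1}\sum_{k\ne i}F(X_i,X_k).
\]
Then $\sum_{j\ne i}v_j=0$ and $\sum_{j\ne i}|v_j|^2\le(N-1)M^2$. Since
$a_{ii}=1/N$ and $\sum_{j\ne i}(a_{ij}-1/N)=0$, we have
$\chi_i=\sum_{j\ne i}a_{ij}v_j$.

The batch mates of $i$ form a uniform $(p-1)$-subset of the other labels.
It contains a given label with probability $q_1=\frac{p-1}{N-1}$, and two
given labels with probability $q_2=q_1\frac{p-2}{N-2}$. Using
$\sum_{j\ne k}v_j\cdot v_k=-\sum_j|v_j|^2$, we find
\[
\E|\chi_i|^2=\Big(\frac{N-1}{N(p-1)}\Big)^2(q_1-q_2)\sum_{j\ne i}|v_j|^2
\le\frac{(N-1)^3}{N^2(N-2)}\Big(\frac1{p-1}-\frac1{N-1}\Big)M^2 .
\]
Finally, $N^2(N-2)-(N-1)^3=N^2-3N+1>0$ for $N\ge3$, which proves
\eqref{eq:variance}. \qed

\end{document}
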